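# Red-Blue Median with Fast and Slow Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the red-blue median problem when the two kinds of facilities differ in speed. Each color has its own budget and its own *rate*, and a client pays its distance to a facility multiplied by the rate of that facility. Equal rates give the ordinary red-blue median problem, and an extremely slow second color gives $k$-median with outliers.

We give a deterministic polynomial-time constant factor approximation that respects both budgets exactly. The factor does not depend on the rates, and clients may have penalties.

We also give a constant factor approximation when there is a single budget and every facility has its own rate. For $T$ colors with one rate each, we give a 44-approximation that may exceed each budget by $2T$ facilities. Exact budgets for three or more colors remain open.

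**Keywords** facility location · $k$-median · outliers · non-uniform speeds · iterative rounding

## 1 Introduction

Hajiaghayi, Khandekar and Kortsarz [10] introduced the red-blue median problem to model networks with two kinds of servers and a strict budget for each k. In their model the kind of a server only determines the budget it is charged to. In this paper we let the kinds differ in the service they give, as helicopters and ambulances do.

The input consists of a set of facilities $\mathcal F$ and a set of clients $\mathcal C$ in a metric space with distance $d$. Each facility $i$ has a *rate* $w_i>0$, and serving client $j$ from $i$ costs $c_{ij}=w_i\,d(i,j)$. Client $j$ may instead pay a *penalty* $p_j\ge0$; huge penalties give the version without them. The facilities are partitioned into *colors* $\mathcal F_1,\dots,\mathcal F_T$ with integer budgets $k_1,\dots,k_T$. We seek a set $S\subseteq\mathcal F$ such that

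- $|S\cap\mathcal F_t|\le k_t$ for every color $t$,
- $\mathbf{cost}(S):=\sum_{j\in\mathcal C}\min\{p_j,\ \min_{i\in S}c_{ij}\}$ is as small as possible.

Our main subject is the *two-rate red-blue median problem*, in which $T=2$ and facilities of the same color have the same rate. With equal rates this is the problem of [10]. At the other extreme, suppose that the clients lie at distinct points and each point holds a blue facility of enormous rate. A blue facility is then useful only to its own client, so the blue budget is the number of clients that may be ignored. This is $k$-median with outliers. These two ends were solved by different methods. We give one algorithm for the whole range.

### 1.1 Related results

For equal rates, local search gives a constant factor for red-blue median [10], and Friggstad and Zhang [8] proved a ratio of $5+\epsilon$ for multiple swaps. Any number of colors can be handled through the matroid median problem [13], for which Krishnaswamy, Li and Sandeep [14] obtained the ratio 7.081. For $k$-median itself, a recent preprint [16] gives the optimal ratio $1+2/e+\epsilon$. All these results assume equal rates, so that any nearby open facility is a good substitute for a closed one.

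Charikar et al. [3] gave a bicriteria algorithm for $k$-median with outliers. The first true constant factor is due to Chen [5], and the constant was later reduced by iterative rounding [14, 9]. For this problem the natural linear program has an unbounded integrality gap [3, 14], and local search with a constant number of swaps has an unbounded locality gap [7]. Our problem inherits both obstacles.

*Facilities of different speeds.* Speeds have mostly been studied for the maximum connection cost, under the name *non-uniform $k$-center* [2]. Chakrabarty, Goyal and Krishnaswamy [2] gave a constant factor for two speeds, and Inamdar and Varadarajan [11] did so for four. Blauth and Prüßner [1] give bicriteria results and report a recent constant factor for any fixed number of speeds, due to Inamdar, Lochet and Panolan.

When the number of speeds is part of the input, no polynomial ratio is possible with exact budgets unless $\mathbf P=\mathbf{NP}$ [2]. This hardness carries over to our objective, since the sum and the maximum differ by a factor of at most $|\mathcal C|$. The algorithms do not carry over, because they use one common cost threshold for all clients. To our knowledge, the best ratio available for two-rate red-blue median was $O(\log n)$ on $n$ points, by tree embeddings [6] and dynamic programming.

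### 1.2 Our results

Throughout, red is the faster color, and the two budgets are $k_r$ and $k_b$. We analyze the following algorithm, whose steps are made precise in Section 2.

> 1. Guess the optimum value, two prices for a blue facility, and a weight for each price.
> 2. At each price, run a primal-dual algorithm on the blue facilities alone. Turn the two outputs into a set of *items*.
> 3. Greedily give each item a radius.
> 4. Solve a linear program that covers items by red facilities, and round it to a set $R$ with $|R|\le k_r$.
> 5. Keeping $R$ fixed, choose at most $k_b$ blue facilities.

**Theorem 1** *There is a deterministic polynomial-time constant factor approximation for the two-rate red-blue median problem with penalties. It respects both budgets, and the factor is independent of the rates.*

The factor that we prove is large, about $2\cdot10^7$, and we have not tried to reduce it. Step 5 uses a result of independent interest, which allows any number of distinct rates.

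**Theorem 2** *With a single budget, arbitrary facility rates and penalties, there is a deterministic polynomial-time 72-approximation that respects the budget.*

The rounding in step 4 also works for many colors, at the price of a few extra facilities.

**Theorem 3** *Suppose there are $T$ colors, and facilities of the same color have the same rate. In deterministic time polynomial in the input size, including $T$, one can find a set of cost at most 44 times the optimum with at most $k_t+2T$ facilities of each color $t$.*

For fixed $T$ and $\epsilon>0$, Theorem 3 also gives a 44-approximation with at most $(1+\epsilon)k_t$ facilities of each color. To see this, guess the optimal facilities of every color with $k_t<2T/\epsilon$ and absorb them into the penalties.

### 1.3 An overview of our techniques

Once the red set is fixed, what remains is a $k$-median problem with penalties, and there it suffices to meet the blue budget in expectation. The difficulty is to choose the red set. One red facility can make many blue ones unnecessary, so rounding even one red variable can ruin either the blue budget or the cost.

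The same difficulty arises for outliers, and Krishnaswamy, Li and Sandeep [14] overcome it by bounding the cost of each star and giving each client a radius. We use both ideas, together with their iterative rounding. Their argument treats clients as interchangeable: each one uses one unit of the outlier budget, at no cost, independently of the others. Blue facilities behave differently. A blue facility is shared by many clients, and these may be served by several different red facilities once it is closed. Its service also has a cost, which depends on how many other blue facilities are open.

Our first step removes this interaction without knowing the red set. We run the primal-dual algorithm of Jain and Vazirani [12] on the blue facilities, and delete from its output every facility that has an optimal red facility within a known distance. We show that a mixture of two such pruned solutions meets the blue budget at constant loss. Moreover, its cost is captured by a sum of terms, each depending on the distance from *one* point to the red set. These terms are the items.

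Items have different sizes and nonlinear costs, so we need a new rule for radii. We keep two separate counts, one for radii well inside the range of an item and one for radii near its boundary. An inner radius needed by the optimum is never refused. If a boundary radius is refused, the items that caused the refusal can replace everything that was lost.

The reduction to items and this rule for radii are the main new ingredients. The other two theorems use the fact that a client may safely be rerouted to a *faster* facility. This gives a forest on which two solutions can be mixed, and a version of iterative rounding whose loss does not grow with the number of rates.

### 1.4 Future work

We were not able to remove the extra facilities in Theorem 3 for fixed $T\ge3$. Our last rounding step chooses the better of two red sets with respect to one remaining budget. With two remaining budgets, both sets may be infeasible. It would also be interesting to bring the factor in Theorem 1 close to those known for its special cases.

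## 2 Proof of Theorem 1

Scale the metric so that the red rate is 1. The blue rate is then at least 1, so $d(i,j)\le c_{ij}$ for every blue facility $i$. Let $R^*\cup B^*$ be an optimal solution, of cost $\mathrm{OPT}$. If no red facility can be opened then Theorem 2 applies, so we assume $R^*\ne\emptyset$. For a point $v$ let $d_v=d(v,R^*)$. Let $N=|\mathcal F|$; we may assume that no budget exceeds $N$.

Given $U>0$ with $U\ge\mathrm{OPT}$, we find a solution of cost $O(U)$. Trying polynomially many powers of two for $U$ loses another factor of 2. If $\mathrm{OPT}=0$, a small enough $U$ forces the output to have cost zero. We discard guesses for which a step fails, and return the best solution found.

A *scale* is zero or an integer power of two. We write $\lfloor x\rfloor_2$ and $\lceil x\rceil_2$ for $x$ rounded down and up to a scale, and $x^+=\max\{x,0\}$.

*Roadmap.* Section 2.1 replaces the blue facilities by items, and Section 2.2 gives the items radii. Section 2.3 describes the rounding, in enough generality for Theorem 3. Section 2.4 shows that the radii make the last rounding step affordable.

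### 2.1 The items

The first lemma is the algorithm of [12] with penalties as in [3]. To allow different rates, we prune in order of rate, much as balls are pruned in order of radius in [4]. Given numbers $\alpha_j$, we say that client $j$ *pays* facility $i$ if $\alpha_j>c_{ij}$.

**Lemma 1** *Let $G$ be a set of facilities with arbitrary rates, and let $\lambda>0$. In polynomial time one can find numbers $\alpha_j\in[0,p_j]$, a set $A\subseteq G$, and times $t_a>0$ for $a\in A$, such that the following hold.*

1. *$\sum_j(\alpha_j-c_{ij})^+\le\lambda$ for all $i\in G$, with equality for $i\in A$.*
2. *Each client pays at most one facility of $A$. If $j$ pays $a\in A$, then $\alpha_j\le t_a$.*
3. *If $\alpha_j<p_j$, then some $a\in A$ has $c_{aj}\le3\alpha_j$. If all rates in $G$ are equal, this $a$ can be chosen with $t_a\le\alpha_j$.*

*Proof* Raise all $\alpha_j$ from zero at unit speed. Facility $i$ becomes *tight* at the time $t_i$ when $\sum_j(\alpha_j-c_{ij})^+$ reaches $\lambda$. Client $j$ stops when $\alpha_j=p_j$, or when $\alpha_j\ge c_{ij}$ for some tight $i$. Thus every client that pays a tight facility $i$ has $\alpha_j\le t_i$.

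Scan the tight facilities by increasing rate, breaking ties by increasing $t_i$. Put a facility in $A$ if it shares no payer with a facility already in $A$. Properties 1 and 2 follow.

If $\alpha_j<p_j$, some tight $i$ has $c_{ij}\le\alpha_j$ and $t_i\le\alpha_j$. If $i\in A$ we are done. Otherwise an earlier $a\in A$ shares a payer $j'$ with $i$. Then $\alpha_{j'}\le t_i\le\alpha_j$ and $w_a\le w_i$, so $c_{aj}\le c_{ij}+c_{ij'}+c_{aj'}\le3\alpha_j$. With equal rates we also have $t_a\le t_i\le\alpha_j$. □

Let $\Lambda$ be the set of prices $2^hU/N$, for integers $h\ge0$, that are at most $2U$.

**Lemma 2** *Let $k\le N$ be an integer. Suppose that each $\lambda\in\Lambda$ has an integer $n(\lambda)\ge0$ and a number $M(\lambda)\ge0$ with $M(\lambda)+\lambda n(\lambda)\le U+\lambda k$. Then there are prices $\lambda_1\le\lambda_2\le2\lambda_1$ in $\Lambda$ and weights $\theta_1,\theta_2\ge0$ with sum 1 such that*
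$$\theta_1n(\lambda_1)+\theta_2n(\lambda_2)\le k,\qquad \theta_1M(\lambda_1)+\theta_2M(\lambda_2)\le2U .$$
*Moreover $n(\lambda_2)\le k$, and either $\theta_2=1$, or $n(\lambda_1)>k$ and $\theta_2=\frac{n(\lambda_1)-k}{n(\lambda_1)-n(\lambda_2)}$.*

*Proof* The largest price exceeds $U$, so it has $n(\lambda)\le k$. Let $\lambda_2$ be the smallest price with this property. If $\lambda_2=U/N$, then $M(\lambda_2)\le2U$, and we take $\lambda_1=\lambda_2$ and $\theta_2=1$.

Otherwise take $\lambda_1=\lambda_2/2$ and $\theta_2$ as stated. Put $g=\theta_1(n(\lambda_1)-k)=\theta_2(k-n(\lambda_2))$. The hypothesis at $\lambda_1$ gives $\lambda_1g\le U$. Hence $\theta_1M(\lambda_1)+\theta_2M(\lambda_2)\le U-\lambda_1g+\lambda_2g\le2U$. □

**Definition 1 (items)** An *item* $e$ has a location, a size $b_e$, a time $t_e$, and a nondecreasing cost function $f_e$ with $f_e(0)=0$. Given a price $\lambda$ and a weight $\theta>0$, apply Lemma 1 to the blue facilities. Let $\gamma_j=c_{aj}$ if $j$ pays $a\in A$, and $\gamma_j=\alpha_j$ if $j$ pays no facility of $A$. The *family* of $(\lambda,\theta)$ consists of the following items.

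- A *client item* at each client $j$, with $b_e=0$, $t_e=\infty$ and $f_e(r)=\theta\min\{r,\gamma_j\}$.
- A *facility item* at each $a\in A$, with $b_e=\theta$, $t_e=t_a$ and $f_e(r)=\theta\sum_j(\min\{r,\alpha_j\}-c_{aj})^+$.

Item $e$ is *covered* if $d_e\le3t_e$. In particular, all client items are covered.

Covering a facility item stands for closing that blue facility. The algorithm knows the items, but not which of them are covered.

**Lemma 3** *For one of polynomially many guesses of $\lambda_1\le\lambda_2\le2\lambda_1$ in $\Lambda$ and of weights $\theta_1,\theta_2$ with sum 1, the union of the families of $(\lambda_1,\theta_1)$ and $(\lambda_2,\theta_2)$ satisfies*
$$\sum_{e\text{ not covered}}b_e\le k_b,\qquad\sum_{e\text{ covered}}f_e(d_e)\le V:=4U. \tag{1}$$
*A family of weight zero is omitted.*

*Proof* Fix $\lambda\in\Lambda$ and consider the family of $(\lambda,1)$. Let $n(\lambda)$ be the number of items that are not covered, and let $M(\lambda)=\frac12\sum_{e\text{ covered}}f_e(d_e)$. Put $\alpha'_j=\min\{\alpha_j,d_j\}$. For each $a\in A$ that is not covered, write $\lambda=\sum_j(\alpha_j-c_{aj})^+$. This splits $M(\lambda)+\lambda n(\lambda)$ among the clients. We claim that the share of $j$ is at most $\alpha'_j$.

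- If $j$ pays no facility of $A$, its share is $\alpha'_j/2$.
- Suppose $j$ pays $a$, and $a$ is not covered. Since $d(a,j)\le c_{aj}<\alpha_j\le t_a$, we have $d_j>2t_a$, so $\alpha'_j=\alpha_j$. The share is at most $c_{aj}/2+\alpha_j-c_{aj}\le\alpha'_j$.
- Suppose $j$ pays $a$, and $a$ is covered. The share is the average of $\min\{d_j,c_{aj}\}$ and $(\min\{d_a,\alpha_j\}-c_{aj})^+$. Both are at most $\alpha'_j$, because $c_{aj}<\alpha_j$ and $d_a\le d_j+c_{aj}$.

For each $j$, the number $\alpha'_j$ is at most the optimal cost of $j$ plus $\sum_{i\in B^*}(\alpha_j-c_{ij})^+$. By Lemma 1 we get $\sum_j\alpha'_j\le U+\lambda k_b$. Now Lemma 2 gives (1). There are $O(\log N)$ prices, and the weights are fractions with denominator at most $N$. □

From now on we work with the items of this guess. By Lemma 1, the cost function of a facility item in the family of $(\lambda,\theta)$ reaches its maximum $\lambda\theta$ by time $t_e$. So every facility item satisfies
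$$f_e(r)\le2\lambda_1b_e\le V\ \text{ for all }r,\qquad f_e(r)\ge\lambda_1b_e\ \text{ for }r\ge t_e. \tag{2}$$

The next lemma is a converse to Lemma 3 that tolerates a stretch of all distances by a factor $L$.

**Lemma 4** *Let $L\ge1$, and let $R$ be a nonempty set of red facilities. Let $E$ be a set of items containing all client items, such that $\sum_{e\notin E}b_e\le k_b$ and $d(e,R)\le Lt_e$ for all $e\in E$. Then there is a random set $B$ of blue facilities with $\mathbb E|B|\le k_b$ and*
$$\mathbb E\,\mathbf{cost}(R\cup B)\le2(L+3)\sum_{e\in E}f_e\big(d(e,R)/L\big).$$

*Proof* Choose one of the two families, with probability equal to its weight. Let $B$ consist of the facilities of its set $A$ whose items are not in $E$. Then $\mathbb E|B|=\sum_{e\notin E}b_e\le k_b$.

Fix the family and a client $j$. Put $\delta=d(j,R)$ and $m=\min\{\delta/L,\alpha_j\}$. The cost of $j$ is at most $(L+3)\alpha_j$. This is clear if $\alpha_j=p_j$. Otherwise take $a\in A$ with $c_{aj}\le3\alpha_j$ and $t_a\le\alpha_j$. Either $a\in B$, or $\delta\le3\alpha_j+Lt_a$. As the cost of $j$ is also at most $\delta$, it is at most $(L+3)m$.

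Let $z_j$ be the sum of the terms belonging to $j$ in $\sum_{e\in E}f_e(d(e,R)/L)$, restricted to this family and divided by its weight. It suffices to bound the cost of $j$ by $2(L+3)z_j$.

- If $j$ pays no facility of $A$, then $z_j=m$.
- If $j$ pays $a\in B$, its cost is at most $\min\{\delta,\gamma_j\}\le Lz_j$.
- If $j$ pays $a\in A\setminus B$, then $d(a,R)/L\ge\delta/L-\gamma_j$. Hence $z_j\ge\min\{\delta/L,\gamma_j\}+(m-2\gamma_j)^+\ge m/2$. □

### 2.2 The radii

**Definition 2 (inner and outer pairs)** Let $e$ be an item and $r\le6t_e$ a scale. The pair $(e,r)$ is *inner* if $r\le2t_e$, and *outer* otherwise. We call this the *kind* of the pair.

The procedure in Figure 1 gives each item a radius $\rho_e\le6t_e$. Every item receives one, since the test always succeeds at scale zero.

> Go through the scales $\lceil d(e,i)\rceil_2$, over all items $e$ and red facilities $i$, together with 0, in decreasing order. At scale $r$, do the following in turn for each item $e$ that has no radius yet and has $r\le6t_e$.
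>
> 1. Let $Z(e,r)$ consist of $e$ and all items $e'$ such that $e'$ already has a radius, $(e',\rho_{e'})$ has the same kind as $(e,r)$, and $d(e,e')\le r/4$.
> 2. If $\sum_{e'\in Z(e,r)}f_{e'}(r/4)\le3V$, set $\rho_e=r$.

Fig. 1: A procedure to compute the radii

**Lemma 5** *The radii have the following properties.*

1. *For every point $q$ and real $r>0$, the items with $\rho_e\ge r$ and $d(e,q)\le r/8$ satisfy $\sum f_e(r/4)\le6V$.*
2. *There are numbers $s_e\in[0,1]$, equal to 1 on client items, such that $d_e\le2\rho_e$ whenever $s_e>0$, and*
$$\sum_eb_e(1-s_e)\le k_b,\qquad\sum_es_ef_e(d_e)\le3V.$$

*Proof* For property 1, split the items in question by the kind of $(e,\rho_e)$. In one part, let $e$ be the last item to receive its radius. The whole part lies in $Z(e,\rho_e)$, so it contributes at most $3V$.

For property 2, call a covered item $e$ *lost* if $\rho_e<d_e$. If no item is lost, then by (1) we may take $s$ to be the indicator of the covered items.

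Otherwise consider any lost item $e$, and let $r=\lceil d_e\rceil_2$. Then $\rho_e<r<2d_e\le6t_e$, so $e$ was tested at scale $r$ and failed. Every $e'\in Z(e,r)$ satisfies
$$r/4<d_{e'}\le5r/4.$$
By (1), the covered members of $Z(e,r)$ contribute at most $V$ to the failed test. So the set $Z'$ of members that are not covered contributes more than $2V$. All members of $Z'$ are facility items with radius at least $r$.

If $(e,r)$ were inner, each $e'\in Z'$ would have $r\le\rho_{e'}\le2t_{e'}$. Then $d_{e'}\le5r/4\le3t_{e'}$, and $e'$ would be covered. Thus $(e,r)$ is outer. It follows that $e$ is a facility item with $d_e>r/2>t_e$, and (2) gives $f_e(d_e)\ge\lambda_1b_e$. This holds for every lost item. By (1), the lost items therefore have total size at most $V/\lambda_1$.

Now take the set $Z'$ of any one lost item. By (2), its total size exceeds $2V/(2\lambda_1)=V/\lambda_1$. Set $s_e=1$ on the covered items that are not lost. Give the items of $Z'$ a common value such that $\sum_{e\in Z'}b_es_e=V/\lambda_1$, and set $s_e=0$ elsewhere. The items of $Z'$ make up for the lost size, and they satisfy $d_e\le5r/4\le2\rho_e$. By (2), they add at most $2V$ to the cost. □

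### 2.3 The rounding

We extend the iterative rounding of [14] to different rates. The input consists of the following.

- Items $e$, each with a location and a nondecreasing function $f_e\ge0$.
- *Copies* $i$ with values $y_i\in(0,1]$. A *real* copy has a location and a rate $w_i$ that is a power of two. A *dummy* copy belongs to one item and has rate $\infty$.
- For each item $e$, a set $F_e$ with $y(F_e)=1$. It consists of real copies and the dummy of $e$, if $e$ has one.
- Linear *side constraints* that $y$ satisfies.

The *level* of a real copy $i\in F_e$ is $\ell(i,e)=\lfloor w_i\,d(i,e)\rfloor_2$. The level of a dummy is a given scale.

Each item has a current level $D_e$, which is initially the largest level in $F_e$. Let $I_e=\{i\in F_e:\ell(i,e)<D_e\}$. Let $P_e$ be the set of copies of largest rate in $F_e$, that is, the slowest ones. Some items are *leaders*. The *auxiliary program* minimizes $\sum_eg_e(y)$, where
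$$g_e(y)=\sum_{i\in I_e}y_i\,f_e(\ell(i,e))+(1-y(I_e))\,f_e(D_e).$$
Its constraints are the side constraints, $0\le y\le1$, $y(I_e)\le1$ for all items, and $y(F_e)=1$ for all leaders.

> **nominate**$(e)$: Remove $e$ from the leaders, if it is one. If some leader $e'$ has $P_{e'}\cap P_e\ne\emptyset$ and $D_{e'}\le D_e$, then $e'$ *blocks* $e$ and nothing more happens. Otherwise remove all leaders $e'$ with $P_{e'}\cap P_e\neq\emptyset$, and make $e$ a leader.
>
> **open**$(i)$, for a real copy $i$: For every $e$ with $i\in F_e$, set $D_e=\ell(i,e)$, remove the copies of larger level from $F_e$, and remove $e$ from the leaders. Then delete $i$.
>
> 0. Nominate all items, one at a time.
> 1. Let $y$ be an optimal vertex of the auxiliary program.
> 2. If some $y_i=0$, delete $i$. If a leader $e$ had $P_e=\{i\}$, nominate $e$. Go to step 1.
> 3. If some $y(I_e)=1$, set $F_e=I_e$, reset $D_e$ to the largest level in $F_e$, and nominate $e$. Go to step 1.
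> 4. Stop. We call $y$ *terminal*.

Fig. 2: The rounding procedure. The operation **open** is used only in Section 4.

Leaders always have pairwise disjoint sets $P_e$. An item is nominated only when $y(F_e)=1$, so the current $y$ stays feasible in steps 2 and 3. These steps do not change its objective value. The objective therefore never exceeds its initial value $\sum_e\sum_{i\in F_e}y_if_e(\ell(i,e))$. Each iteration deletes a copy or lowers a level, so the procedure takes polynomial time.

**Lemma 6** *Let $y$ be terminal. Let $X$ be a set of copies that contains all opened copies and meets $F_e$ for every leader $e$. Then for every item $e$, either $X\cap F_e$ contains the dummy of $e$, or $X$ contains a real copy $i$ with $w_i\,d(i,e)\le22D_e$.*

*Proof* A *term* $(e,D,w)$ is a period from the moment $e$ becomes a leader until it is next removed. Here $D$ is the level of $e$ and $w$ is the rate of $P_e$ during this period. We first show that for every term with $w<\infty$, the set $X$ contains a real copy $i$ with $w_i\le w$ and $w_i\,d(i,e)\le18D$.

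If the term lasts to the end, or is ended by **open**, then $X$ contains a copy that was in $F_e$ during the term. This copy has $w_i\le w$ and $w_i\,d(i,e)\le2D$.

Otherwise the term has a *successor* $(e',D',w')$, defined as follows. If $e$ is displaced by another item, the successor is the new term of that item; then $w'=w$ and $D'<D$. If $e$ is nominated again, then its level or its rate has dropped. The successor is then its own new term, or the term of the leader that blocks it. In all cases $D'\le D$ and $w'\le w$, and one of these inequalities is strict. Also, either $e'=e$, or the two items share a copy of rate $w'$ whose level for each of them is at most $D$. Hence $d(e,e')\le4D/w'$.

Following successors gives a finite sequence $(e_h,D_h,w_h)$. Its last term supplies a copy $i\in X$ with $w_i\le w_h$ for all $h$, and
$$w_i\,d(i,e)\le2D+\sum_h4D_h\,\frac{w_i}{w_{h+1}}.$$
The steps that lower the level have distinct scales $D_h\le D$, so they contribute at most $8D$. The other steps have distinct powers of two $w_{h+1}\ge w_i$, so they also contribute at most $8D$. This proves the bound $18D$.

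Now fix an item $e$. Consider the last time that $e$ was nominated or a copy of $F_e$ was opened. The level $D_e$ has not changed since.

- If a copy was opened, that copy has $w_i\,d(i,e)\le2D_e$.
- If $e$ was nominated with its dummy in $F_e$, it became a leader that no other item can displace. So it is still a leader, and $X$ meets $F_e$.
- Otherwise $P_e$ had a finite rate $w$. Then $e$ either began a term, or was blocked by a term of rate $w$ and level at most $D_e$ within distance $4D_e/w$. The first part of the proof gives the bound $4D_e+18D_e$. □

### 2.4 Putting everything together

*Intuition.* The rounding will leave a mixture of two red sets that differ in at most one swap. We must take the one that meets the blue budget, even if its weight in the mixture is tiny. A star constraint pays for the items gained by the facility that enters. The radii pay for the items that relied on the facility that leaves.

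*The linear program.* There is a variable $y_i\in[0,1]$ for each red facility $i$, a variable $z_e\ge0$ for each item, and a variable $x_{ie}\ge0$ for each pair with $d(i,e)\le2\rho_e$. We fix $z_e=0$ for client items. The program minimizes $\sum_{i,e}f_e(d(i,e))\,x_{ie}$ subject to
$$x_{ie}\le y_i,\qquad z_e+\sum_ix_{ie}=1,\qquad\sum_iy_i\le k_r,\qquad\sum_eb_ez_e\le k_b,$$
$$\sum_{\text{facility items }e}f_e(d(i,e))\,x_{ie}\le3V\,y_i\quad\text{for every red }i. \tag{3}$$
By Lemma 5, opening $R^*$ and assigning a fraction $s_e$ of each item to its nearest facility in $R^*$ is feasible. So an optimal solution has value at most $3V$.

*Splitting into copies.* For a red facility $i$ with $y_i>0$, take a circle of circumference $y_i$. Lay arcs of lengths $x_{ie}$ around it, one after another, for the facility items in nonincreasing order of $f_e(d(i,e))$. Give each client item an arbitrary arc of length $x_{ie}$. Cut the circle at all arc endpoints. Each piece is a real copy of $i$, with rate 1 and value equal to its length. Let $F_e$ consist of the copies in the arcs of $e$, over all circles. If $z_e>0$, add a dummy of value $z_e$ and level 0.

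As in [18], the facility item that passes over a given point in one lap costs at most the average cost in the preceding lap. By (3), these averages sum to at most $3V$. By (2), the item in the first lap costs at most $V$. So every real copy $i$ satisfies
$$\sum_{\text{facility items }e\,:\,i\in F_e}f_e(d(i,e))\le4V. \tag{4}$$

Run the procedure of Figure 2 with two side constraints. The first says that the real copies have total value at most $k_r$. The second says that $\sum_eb_ez_e\le k_b$, where $z_e$ now denotes the value of the dummy of $e$. Let $y$ be the terminal vertex. Then $\sum_eg_e(y)\le3V$. The sets $F_e$ only shrink, so (4) still holds and $D_e\le2\rho_e$.

*Choosing the red set.* Call an item *partial* if it still has a dummy, and *full* otherwise. A partial item has been a leader throughout, and its dummy is still in $F_e$. Its equation $y(F_e)=1$ therefore determines $z_e$, and we eliminate these variables. The constraints $z_e\ge0$ of partial items and all constraints $y(I_e)\le1$ are slack at $y$.

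So the real part of $y$ is a vertex of $Q\cap H$. Here $H$ is the halfspace given by the second side constraint. The polytope $Q$ is given by $0\le y\le1$, the first side constraint, and the equations of the full leaders.

The full leaders have disjoint sets $F_e=P_e$. Thus $Q$ is a face of the independence polytope of a laminar matroid. Its vertices are integral, and adjacent vertices differ by one insertion, deletion or swap [17, Chapter 40]. A vertex of $Q\cap H$ is a vertex of $Q$ or lies on an edge of $Q$. Hence the real part of $y$ is a convex combination of the indicator vectors of two sets $X,X'$, possibly equal, that are vertices of $Q$ and satisfy
$$|X\setminus X'|\le1,\qquad|X'\setminus X|\le1.$$
One of the two lies in $H$; call it $X$. Let $R$ be the set of red facilities that have a copy in $X$. Then $|R|\le k_r$.

Let $E$ consist of the full items, and of the partial items for which $F_e$ meets $X$. The real copies of a partial item have total value less than 1, so none of them lies in $X\cap X'$. Hence $F_e\cap X\subseteq X\setminus X'$ for every partial item, and this set has at most one element. The fact that $X$ lies in $H$ now says exactly that $\sum_{e\notin E}b_e\le k_b$.

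Put $\delta_e=d(e,R)$ and $L=2816$. Apply Lemma 6 to $X$ together with the remaining dummies. Every full item satisfies
$$\delta_e\le22D_e\le44\rho_e. \tag{5}$$
Client items are full, so $R\neq\emptyset$. Partial items in $E$ have $\delta_e\le2\rho_e$. Since $\rho_e\le6t_e$, all items of $E$ satisfy $\delta_e\le Lt_e$.

**Claim** $\sum_{e\in E}f_e(\delta_e/L)\le13V$.

*Proof* All partial items in $E$ have the single copy of $X\setminus X'$ in their sets $F_e$. By (4), they contribute at most $4V$.

Let $e$ be full. The value $g_e(y)$ is a convex combination of $f_e(D_e)$ and the numbers $f_e(\ell(i,e))$ for $i\in I_e$. By (5) we have $\delta_e/L\le D_e$. For $i\in I_e\cap X$ we have $\delta_e\le d(i,e)\le2\ell(i,e)$. Every remaining real copy lies in $X\cup X'$. So $f_e(\delta_e/L)\le g_e(y)$, unless the single copy $q$ of $X'\setminus X$ lies in $I_e$ and has $\ell(q,e)<\delta_e/L$. Call $e$ *bad* in that case. The full items that are not bad contribute at most $3V$.

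Let $\Delta=d(q,R)$. A bad item has $d(q,e)<2\delta_e/L$, and $|\Delta-\delta_e|\le d(q,e)$. Hence $\Delta/2<\delta_e<2\Delta$. Put $r=\Delta/88$. By (5) and the choice of $L$, every bad item satisfies
$$\rho_e>r,\qquad d(q,e)<4\Delta/L=r/8,\qquad\delta_e/L<r/4.$$
By Lemma 5, the bad items contribute at most $6V$. □

By Lemma 4, there is a random blue set $B$ with $\mathbb E|B|\le k_b$ and
$$\mathbb E\,\mathbf{cost}(R\cup B)\le U':=26(L+3)V.$$
Apply Theorem 4 below to the blue facilities, with budget $k_b$, bound $U'$ and penalties $\min\{p_j,d(j,R)\}$. It returns at most $k_b$ blue facilities. Together with $R$ they cost at most $36U'=O(U)$. This proves Theorem 1.

## 3 Proof of Theorem 2

We prove a stronger statement. Theorem 2 follows by guessing $U$ within a factor of 2. The proof uses only Lemmas 1 and 2 from the previous section.

**Theorem 4** *Consider an instance with a single budget $k$, arbitrary facility rates and penalties, and let $U>0$ be given. Suppose some random set $S$ has $\mathbb E|S|\le k$ and $\mathbb E\,\mathbf{cost}(S)\le U$. Then one can find in deterministic polynomial time at most $k$ facilities of cost at most $36U$.*

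For each $\lambda\in\Lambda$, apply Lemma 1 to all facilities and call the resulting set $A(\lambda)$. By property 1, every set $S$ satisfies $\sum_j\alpha_j\le\mathbf{cost}(S)+\lambda|S|$. Taking expectations gives $\sum_j\alpha_j\le U+\lambda k$. A client that pays $a\in A(\lambda)$ can cover both $c_{aj}$ and its payment from $\alpha_j$. Any other client has cost at most $3\alpha_j$. Therefore
$$\tfrac13\,\mathbf{cost}(A(\lambda))+\lambda|A(\lambda)|\le U+\lambda k.$$

Lemma 2 gives sets $S_1=A(\lambda_1)$ and $S_2=A(\lambda_2)$, with $|S_2|\le k$, whose costs satisfy $\theta_1C_1+\theta_2C_2\le6U$. If $\theta_2\ge1/2$, we return $S_2$. Otherwise let $m=|S_1|-|S_2|$. We must reduce the size of $S_1$ by the integer $|S_1|-k=\theta_2m<m/2$.

Treat $S_1$ and $S_2$ as disjoint by duplicating common facilities. The *candidates* of $u\in S_1$ are the facilities $v\in S_2$ with $w_v\le w_u$. The candidates of $u\in S_2$ are the facilities $v\in S_1$ with $w_v<w_u$. The *parent* of $u$ is a candidate that minimizes $w_v\,d(u,v)$, if $u$ has any. Along parent pointers the rate never increases, and it drops at least every second step. So these pointers form a bipartite forest. Let $\Gamma(Y)$ denote the set of neighbors of $Y$ in this forest.

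**Lemma 7** *One can find at least $m/2$ pairwise disjoint sets $Y\subseteq S_1$, each with $|\Gamma(Y)|\le|Y|-1$.*

*Proof* The *surplus* of a vertex is the number of $S_1$-vertices minus the number of $S_2$-vertices in its subtree. Call a vertex of $S_2$ a *fork* if it has two children of positive surplus. In a subtree without forks, induction on height shows that $S_2$-vertices have surplus at most 0 and $S_1$-vertices have surplus at most 1.

Repeat the following while the forest has more vertices in $S_1$ than in $S_2$.

- If there is a fork, take a deepest one, and remove the subtrees of two of its children of positive surplus. Both children have surplus exactly 1.
- If there is no fork, remove a whole tree whose root has surplus 1.

Let $Y$ be the set of removed $S_1$-vertices. In neither case is a removed $S_2$-vertex adjacent to a vertex that remains. So the neighbors of $Y$ in the original forest are among the $S_2$-vertices removed in this step, together with the fork in the first case. This gives $|\Gamma(Y)|\le|Y|-1$. Each step lowers the difference between the two sides by at most 2, so there are at least $m/2$ steps. □

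Let $c^1_j$ and $c^2_j$ be the costs of client $j$ in $S_1$ and $S_2$.

**Lemma 8** *Let $Y\subseteq S_1$ and $S=(S_1\setminus Y)\cup\Gamma(Y)$. Every client $j$ has cost at most $2(c^1_j+c^2_j)$ in $S$.*

*Proof* This is clear if $j$ pays its penalty in $S_1$ or in $S_2$. Otherwise let $u$ be the slower of its two facilities, choosing the one in $S_1$ in case of a tie, and let $v$ be the other. Then $v$ is a candidate of $u$, so $u$ has a parent $u'$. The set $S$ contains an endpoint of every edge of the forest, so it contains $u$ or $u'$. The facility $u$ is cheap enough. Since $w_{u'},w_v\le w_u$, we also have
$$c_{u'j}\le c_{uj}+w_{u'}\,d(u,u')\le c_{uj}+w_v\,d(u,v)\le2c_{uj}+c_{vj}.\qquad□$$

Charge each set from Lemma 7 the sum of $2(c^1_j+c^2_j)$ over the clients that it serves in $S_1$. Let $Y$ be the union of the $\theta_2m$ sets of least charge. Their total charge is at most $4\theta_2(C_1+C_2)$. The set $(S_1\setminus Y)\cup\Gamma(Y)$ has size at most $|S_1|-\theta_2m=k$. Clients not served by $Y$ in $S_1$ pay no more than before. By Lemma 8 and $\theta_2<1/2$, the total cost is at most
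$$C_1+4\theta_2(C_1+C_2)\le3C_1+4\theta_2C_2\le6(\theta_1C_1+\theta_2C_2)\le36U.$$
This proves Theorem 4.

## 4 Any number of colors

In this section we prove Theorem 3. Round each rate down to a power of two. Solve the natural linear program, which minimizes $\sum_{i,j}c_{ij}x_{ij}+\sum_jp_jz_j$ over nonnegative variables subject to
$$x_{ij}\le y_i\le1,\qquad z_j+\sum_ix_{ij}=1,\qquad y(\mathcal F_t)\le k_t\ \text{ for all }t.$$
Split the facilities into copies so that each client uses each copy either fully or not at all. Each client $j$ becomes an item with $f_j(r)=r$. Its set $F_j$ consists of the copies it uses and, if $z_j>0$, a dummy of value $z_j$ and level $\lfloor p_j\rfloor_2$. The side constraints are the $T$ budgets. The initial value of the auxiliary program is at most $\mathrm{OPT}$.

Run the procedure of Figure 2. Whenever it stops and real copies remain, let $w$ be the smallest rate among them. Apply **open** to every copy of rate $w$, discard the budgets of the colors of this rate, and resume from step 1. The output is the set of facilities that have an opened copy.

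The operation **open** keeps the remaining values feasible. It also does not increase any $g_j$. Indeed, the mass outside the new set $I_j$ was charged at least the new level $D_j$ before the operation, and it is charged exactly that level afterwards.

*The number of facilities.* Consider a terminal vertex, and call a copy fractional if $0<y_i<1$. No copy has value zero. So if the set $F_j$ of a leader contains a fractional copy, then all its copies are fractional. For each such leader, mark one copy of $P_j$. The marked copies are distinct, since the sets $P_j$ of leaders are disjoint.

The only tight constraints that involve fractional copies are the equations of these leaders and at most $T$ budgets. Since $y$ is a vertex, at most $T$ fractional copies are unmarked.

Consider a marked copy of the smallest rate $w$. Its leader has $P_j=F_j$. This set contains at least two fractional copies, so it contains an unmarked one. Hence at most $T$ marked copies have rate $w$, and at most $2T$ fractional copies have rate $w$.

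All opened copies of a color $t$ are opened in the same round, when their total value is at most $k_t$. So at most $k_t+2T$ of them are opened.

*The cost.* At the last terminal vertex only dummies remain, and each has value 1. Since $y(I_j)<1$, all sets $I_j$ are empty. Thus $\sum_jD_j=\sum_jg_j(y)\le\mathrm{OPT}$.

Apply Lemma 6 to the opened copies together with the remaining dummies. For each client $j$, either $p_j\le2D_j$, or an open facility serves $j$ at cost at most $22D_j$ under the rounded rates. The true rates are at most twice as large, so the total cost is at most $44\cdot\mathrm{OPT}$. This proves Theorem 3.
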